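\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{The Wasserstein correlation as a mutual information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y$ be a log-concave random vector and let $X$ be an arbitrary random variable. Observe $Y$ in Gaussian noise of variance $s$, and draw $Y^{(s)}$ from the resulting posterior. We show that the numerator of Wiesel's squared $2$-Wasserstein correlation between $X$ and $Y$ agrees with $\int_0^\infty I(X;Y^{(s)})\,ds$ up to universal constant factors. These depend neither on the dimension nor on the covariance of $Y$. Hence the squared correlations of independent predictors add up to at most a universal multiple of their joint squared correlation. On the real line this multiple can be taken to be one if and only if $Y$ is log-concave. The main step is a two-sided, dimension-free formula for the Wasserstein distance to a log-concave measure in terms of relative entropies.
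\end{abstract}

\maketitle

\section{Introduction}

Given a predictor $X$ and a response $Y$, the Wasserstein correlation of Wiesel \cite{Wiesel} records how far the conditional law of $Y$ is, on average, from its unconditional law. It vanishes exactly under independence and equals one exactly when $Y$ is a function of $X$. Its quadratic version is also used in sensitivity analysis to rank the inputs of a model \cite{BFPS}; see \cite{Ansari,AW,CL} for recent developments.

Classical measures of association have a further property, which allows them to be read as shares of a total: independent predictors cannot explain more separately than they explain together. This holds for the proportion of explained variance, for Chatterjee's coefficient \cite{Chatterjee}, which is an integral of variances, and for mutual information. Transport costs have neither an orthogonal decomposition nor a chain rule. We are thus led to ask:
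\begin{quote}
\begin{enumerate}[(i)]
\item Is the squared Wasserstein correlation superadditive over independent predictors?
\item Can it be expressed through mutual information, so that it inherits the inequalities of information theory?
\end{enumerate}
\end{quote}

For a real response we show that the answer to (i) is positive precisely when its law is log-concave. In the plane, log-concavity no longer suffices. Our main result is that for all log-concave responses, in every dimension, both questions have a positive answer up to a universal factor. No assumption is made on the conditional laws.

\section{Notation and main results}\label{sec:main}

We write $\W$ for the quadratic Wasserstein distance on $\R^d$, $H(\cdot|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and $\gamma_s$ for the law $\mathcal N(0,s\,\Id)$. The Hilbert--Schmidt norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_{\rm op}$. The letter $C$ denotes universal constants, which may change from line to line.

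Let $Y$ have law $\nu$ on $\R^d$, with finite second moment and not a point mass. Predictors take values in Polish spaces. If $(X,Y)$ has law $\pi$ and $\pi_X$ is the conditional law of $Y$ given $X$, the squared $2$-Wasserstein correlation of \cite{Wiesel} is
\[
w(X,Y):=\overrightarrow{\mathcal W}_2(\pi)^2=\frac{\E\,\W(\pi_X,\nu)^2}{2\tr\Cov(Y)} .
\]
We call $\nu$ log-concave if it has a log-concave density on the affine hull of its support.

\begin{definition}
For $s>0$ and $x\in\R^d$ define probability measures
\[
\nu^{s,x}(dy)\propto e^{-|x-y|^2/(2s)}\,\nu(dy),\qquad K_s(y,\cdot):=\int\nu^{s,y+\xi}\,\gamma_s(d\xi).
\]
Let $Y^{(s)}$ have conditional law $K_s(Y,\cdot)$ given $(X,Y)$. For a probability measure $\alpha$ on $\R^d$ set
\[
\cS(\alpha):=\int_0^\infty H(\alpha K_s|\nu)\,ds .
\]
\end{definition}

The kernel $K_s$ adds noise and then samples from the posterior, so $\nu K_s=\nu$. It depends only on $\nu$ and $s$.

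\begin{theorem}\label{thm:main}
Let $\nu$ be log-concave. For every probability measure $\alpha$ whose density with respect to $\nu$ is bounded above and away from zero,
\begin{equation}\label{eq:main}
\frac1C\,\cS(\alpha)\le\W(\alpha,\nu)^2\le180\,\cS(\alpha).
\end{equation}
The constants do not depend on the bounds for the density. For every predictor $X$, without any restriction,
\begin{equation}\label{eq:mainX}
\frac1C\int_0^\infty I(X;Y^{(s)})\,ds\le\E\,\W(\pi_X,\nu)^2\le180\int_0^\infty I(X;Y^{(s)})\,ds .
\end{equation}
\end{theorem}

Inequalities for mutual information therefore transfer to $w$:

\begin{corollary}\label{cor:super}
Let $Y$ be log-concave and let $X=(X_1,\dots,X_n)$ have independent components. Then
\[
\sum_{i=1}^n w(X_i,Y)\le C\,w(X,Y).
\]
More generally, let $c_J\ge0$ for $J\subseteq\{1,\dots,n\}$ satisfy $\sum_{J\ni i}c_J\le1$ for each $i$, and write $X_J=(X_i)_{i\in J}$. Then $\sum_Jc_J\,w(X_J,Y)\le C\,w(X,Y)$.
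\end{corollary}

For example, keeping each predictor with probability $p$ retains on average at most a fraction $Cp$ of $w(X,Y)$. In dimension one there is an exact statement.

\begin{theorem}\label{thm:line}
For $d=1$ the following are equivalent:
\begin{enumerate}[(i)]
\item $\nu$ is log-concave.
\item $w(X_1,Y)+w(X_2,Y)\le w((X_1,X_2),Y)$ whenever $Y\sim\nu$ and $X_1,X_2$ are independent.
\end{enumerate}
\end{theorem}

Section \ref{sec:disc} gives two examples and places the results in the literature. Section \ref{sec:formula} derives Theorem \ref{thm:main} from three estimates, and Section \ref{sec:line} treats the real line. Section \ref{sec:out} lists open questions. The longer arguments are in the appendix.

\section{Discussion and literature review}\label{sec:disc}

Corollary \ref{cor:super} needs some assumption on $\nu$.

\begin{example}
Let $n$ be odd, let $X_1,\dots,X_n$ be independent uniform signs and let $Y=\operatorname{sign}\sum_iX_i$. A computation on two points gives $w(X_i,Y)=\E[X_iY]$. Hence $\sum_iw(X_i,Y)=\E|\sum_iX_i|\sim\sqrt{2n/\pi}$, whereas $w(X,Y)=1$.
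\end{example}

For $d\ge2$ its constant cannot be one.

\begin{example}\label{ex:plane}
Fix a nonzero $\varphi\in C_c^\infty((0,\infty)^2)$. For small $\varepsilon>0$,
\[
S_\pm(y)=\exp\big(-(y_1+y_2)/2\pm\varepsilon\varphi(y)\big)
\]
are survival functions of positive densities on $(0,\infty)^2$. Let $X_+,X_-$ be independent with these laws, and let $Y$ be their coordinatewise minimum. Then $\nu$ is the product of two standard exponential laws.

Given $X_\pm=x$, the monotone map from the standard exponential law to the law of $Y_k$ is $e\mapsto\min(x_k,2e)$. For independent standard exponentials $e,e'$ we have $\E[e\min(e,e')]=3/4$. The expected transport cost of each marginal is therefore $2+2-4\cdot\frac34=1$, and $w(X_\pm,Y)\ge1/2$.

One-dimensional optimal couplings are unique, so equality would force almost every conditional law of $Y$ to be a product. This fails when $[0,x_1)\times[0,x_2)$ contains the support of $\varphi$, since the conditional survival function there is $S_\mp$. Thus $w(X_+,Y)+w(X_-,Y)>1$.
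\end{example}

We now compare \eqref{eq:main} with known estimates. Transport--entropy inequalities \cite{OV} bound $\W^2$ by a multiple of $H(\alpha|\nu)$. They cannot be reversed, and they fail for the exponential law. Comparisons of $\W$ with a negative Sobolev norm \cite{Peyre} are two-sided, but one constant depends on an upper bound for the densities. No such bound holds for $\pi_X$ when $Y$ is a function of $X$. For Gaussian $\nu$, the maximal covariance between $\alpha$ and $\nu$ is comparable to a rate--distortion integral \cite{Liu}. This does not determine the order of $\W^2$, which is a difference between second moments and twice that covariance.

The kernel $K_s$ is one step of the proximal sampler \cite{LST}. For log-concave $\nu$ it is shown in \cite{CCSW} that $H(\alpha K_s|\nu)\le\W(\alpha,\nu)^2/s$. This bound is not integrable at either end of $(0,\infty)$. For the Langevin semigroup in place of $K_s$, the first inequality in \eqref{eq:main} follows from the evolution variational inequality \cite{AGS}. These appear to be the closest earlier results. We know of no previous two-sided formula with constants uniform over log-concave measures.

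The choice of $K_s$ has a finite-dimensional motivation. If $V$ is convex with unique minimum $V(0)=0$, the derivative formula for Moreau envelopes \cite[Section 3.1]{AGS} gives $\int_0^\infty V(\operatorname{prox}_{sV}x)\,ds=|x|^2/2$. Along the gradient flow of $|x|^p$ the corresponding integral is only $|x|^2/(2p)$.

Our proof uses Eldan's stochastic localisation \cite{Eldan}. Couplings of martingales or localisation processes through a common Brownian motion appear in \cite{EMZ,KL}. The martingale expression for the deficit in the logarithmic Sobolev inequality, which underlies \eqref{eq:deficit}, comes from \cite{Lehec,ELS}. The implication from (i) to (ii) in Theorem \ref{thm:line} reduces to the tensorisation criterion of Lata{\l}a and Oleszkiewicz \cite{LO}; see \cite{BG} for other correlation measures built on it.

\section{An information formula for the Wasserstein correlation}\label{sec:formula}

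In this section $\nu$ is log-concave. By restricting to its affine hull we may assume that it has a density. We fix $\alpha=f\nu$ with $f$ bounded above and away from zero. Write $\alpha_s=\alpha*\gamma_s$ and $\nu_s=\nu*\gamma_s=e^{-V_s}dx$.

Each $\nu^{s,x}$ is $1/s$-strongly log-concave. It therefore satisfies the Poincar\'e and Talagrand inequalities \cite{BL,Cordero}
\begin{equation}\label{eq:PT}
\Var_{\nu^{s,x}}(g)\le s\int|\nabla g|^2\,d\nu^{s,x},\qquad\W(\cdot,\nu^{s,x})^2\le2s\,H(\cdot|\nu^{s,x}).
\end{equation}
Define
\[
\psi_s(x)=\tfrac12|x|^2-sV_s(x),\qquad a_s=\nabla\psi_s,\qquad P_s=\nabla^2\psi_s .
\]
Then $\nu^{s,x}$ has mean $a_s(x)$ and covariance $sP_s(x)$, so $0\le P_s\le\Id$. We also set
\begin{align*}
\beta_s(x,x')&=\psi_s(x)-\psi_s(x')-\ip{a_s(x')}{x-x'}=s\,H(\nu^{s,x'}|\nu^{s,x}),\\
\Gamma_s(x,x')&=\beta_s(x',x)-\tfrac12|a_s(x)-a_s(x')|^2 .
\end{align*}
The order of the arguments in the last line matters.

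\begin{lemma}\label{lem:gap}
We have $\frac s8\|P_s(x)-P_s(x')\|^2\le\Gamma_s(x,x')\le\frac12|x-x'|^2$.
\end{lemma}

\begin{proof}
The upper bound follows from $P_s\le\Id$. Couple $\nu^{s,x}$ and $\nu^{s,x'}$ optimally, and let $\eta,\eta'$ be the centred vectors. By \eqref{eq:PT}, $\E|\eta-\eta'|^2\le2\Gamma_s(x,x')$. Moreover
\[
s(P_s(x)-P_s(x'))=\E[(\eta-\eta')\eta^\top]+\E[\eta'(\eta-\eta')^\top].
\]
Both covariances are at most $s\,\Id$, so each term has norm at most $(s\,\E|\eta-\eta'|^2)^{1/2}$.
\end{proof}

We compare both sides of \eqref{eq:main} with a third quantity. Let $(Z_s)_{s\ge0}$ be a Brownian motion with $Z_0\sim\alpha$. Put $\theta_t=tZ_{1/t}$ and $\theta_0=0$, let $(\mathcal F_t)$ be the filtration of $\theta$, and let $M_t=\E[Z_0|\mathcal F_t]$. By the innovations theorem,
\[
d\theta_t=M_t\,dt+dW_t
\]
for an $(\mathcal F_t)$-Brownian motion $W$. With $\Lambda_t(\theta)=\log\int e^{\ip\theta y-t|y|^2/2}\nu(dy)$, define
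\[
b_t=\nabla\Lambda_t(\theta_t)=a_{1/t}(Z_{1/t}),\qquad A_t=\nabla^2\Lambda_t(\theta_t)=t^{-1}P_{1/t}(Z_{1/t}).
\]
Since $\partial_t\Lambda=-\frac12(\Delta\Lambda+|\nabla\Lambda|^2)$, It\^o's formula gives
\begin{equation}\label{eq:ito}
d\Lambda_t(\theta_t)=\ip{b_t}{d\theta_t}-\tfrac12|b_t|^2dt,\qquad db_t=A_t(d\theta_t-b_t\,dt).
\end{equation}
These identities hold along any continuous semimartingale with the quadratic variation of Brownian motion. The process $u_t=M_t-b_t$ is the difference between the posterior means for the priors $\alpha$ and $\nu$. Our third quantity is
\[
\cE:=\E\int_0^\infty\ip{A_tu_t}{u_t}\,dt .
\]

\begin{lemma}\label{lem:N}
The process $N_t=u_t+\int_0^tA_ru_r\,dr$ is an $L^2$-bounded martingale, $u_t\to0$ uniformly as $t\to\infty$, and
\[
\E|N_\infty|^2=|u_0|^2+\E\langle N\rangle_\infty=2\cE .
\]
Here $\langle N\rangle$ is the sum of the quadratic variations of the coordinates.
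\end{lemma}

\begin{proof}
By \eqref{eq:ito}, $dN=dM-A\,dW$. When $\alpha=\nu$, the process $b=b_0+\int A\,dW$ is an $L^2$-bounded martingale. As $f$ is bounded, it follows that $\E\int_0^\infty\|A_t\|^2dt<\infty$ for our $\alpha$ as well.

Next, $u_t$ is the covariance of $f(y)$ and $y$ under $\nu^{1/t,Z_{1/t}}$, divided by the mean of $f$. Hence $\sqrt t\,|u_t|$ is bounded. Finally,
\[
\E|u_t|^2=|u_0|^2+\E\langle N\rangle_t-2\,\E\int_0^t\ip{A_ru_r}{u_r}\,dr,
\]
and we let $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:upper}
We have $\W(\alpha,\nu)^2\le18\,\cE$.
\end{lemma}

\begin{proof}
Solve $d\theta'_t=\nabla\Lambda_t(\theta'_t)\,dt+dW_t$ with $\theta'_0=0$. The drift is $1/t$-Lipschitz, and it is smooth near $(t,\theta)=(0,0)$ because $\nu$ has exponential moments. There is thus a unique strong solution. Its law is the one that $\theta$ has when $\alpha=\nu$. In particular $b'_t=\nabla\Lambda_t(\theta_t')$ is a martingale whose limit has law $\nu$.

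Put $m=M-b'$ and $\sigma^2=\E|m_\infty|^2$, so that $\sigma\ge\W(\alpha,\nu)$. Let
\begin{align*}
z_t&=\frac{\theta_t-\theta'_t}t=\frac1t\int_0^tm_r\,dr,\\
\ell_t&=\frac{\Lambda_t(\theta'_t)-\Lambda_t(\theta_t)+\ip{b_t}{\theta_t-\theta_t'}}t=\beta_{1/t}(\theta'_t/t,\theta_t/t).
\end{align*}
By \eqref{eq:ito}, the drift of $t\ell_t$ is $\frac12|b_t-b'_t|^2+t\ip{A_tu_t}{z_t}$. Lemma \ref{lem:gap} gives $\ell_t\ge\frac12|b_t-b'_t|^2$, and so
\[
\frac d{dt}\E\ell_t\le\E\ip{A_tu_t}{z_t}.
\]
As $t\to0$ we have $\ell_t=O(t)$ almost surely, and $\ell_t\le\frac12\sup_r|m_r|^2$. Hence $\E\ell_t\to0$. As $t\to\infty$ we have $b_t-b'_t=m_t-u_t\to m_\infty$ in $L^2$. Therefore
\[
\frac{\sigma^2}2\le\liminf_{T\to\infty}\E\int_0^T\big(\ip{A_tu_t}{m_t}-\ip{A_tu_t}{m_t-z_t}\big)\,dt .
\]
The first term equals $\E\ip{N_T-u_T}{m_\infty}$, whose limit is at most $\sigma\sqrt{2\cE}$. For the second, the identity $m_t-z_t=\int_0^t(r/t)\,dm_r$ yields
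\[
\int_0^\infty\E|m_t-z_t|^2\,\frac{dt}t=\tfrac12\E\langle m\rangle_\infty\le\frac{\sigma^2}2 .
\]
Since $A_t\le\Id/t$, the second term is at most $\sigma\sqrt{\cE/2}$ in absolute value. Thus $\sigma^2\le18\,\cE$.
\end{proof}

The other two estimates are proved in the appendix.

\begin{lemma}\label{lem:SE}
We have $\cE/10\le\cS(\alpha)\le4\,\cE$.
\end{lemma}

\begin{lemma}\label{lem:lower}
We have $\cE\le C\,\W(\alpha,\nu)^2$.
\end{lemma}

\begin{remark}
By Lemma \ref{lem:lower}, the explicit coupling $(M_\infty,b'_\infty)$ in the proof of Lemma \ref{lem:upper} is optimal up to a universal factor.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:upper}--\ref{lem:lower} give \eqref{eq:main}. Now let $\mathcal G_n$ be finite $\sigma$-fields increasing to $\sigma(X)$, and set
\[
\alpha^n=(1-1/n)\,\mathrm{Law}(Y|\mathcal G_n)+\nu/n .
\]
Then \eqref{eq:main} applies to $\alpha^n$, and $\alpha^n\to\pi_X$ weakly, almost surely. Both $\W(\cdot,\nu)^2$ and $\cS$ are convex and vanish at $\nu$. Both are weakly lower semicontinuous; for $\cS$ this holds because $K_s$ is Feller. By Jensen's inequality and Fatou's lemma, their expectations at $\alpha^n$ converge to their expectations at $\pi_X$. Since $\E H(\pi_XK_s|\nu)=I(X;Y^{(s)})$, we obtain \eqref{eq:mainX}.
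\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:super}]
Shearer's inequality for relative entropy \cite{MT} states that $\sum_Jc_JH(\eta_J|\mu_J)\le H(\eta|\mu)$ when $\mu$ is a product measure, where the subscript denotes a marginal. Apply it with $\mu$ the law of $X$ and $\eta$ its conditional law given $Y^{(s)}$. This gives $\sum_Jc_JI(X_J;Y^{(s)})\le I(X;Y^{(s)})$. Integrate in $s$ and use both sides of \eqref{eq:mainX}.
\end{proof}

\section{The case of a real response: $d=1$}\label{sec:line}

Let $\nu$ be centred, with variance $\sigma^2$ and distribution function $F_\nu$. The function $\Phi(u)=\int_0^uF_\nu^{-1}(v)\,dv$ is convex and continuous on $[0,1]$, and vanishes at both endpoints.

\begin{lemma}\label{lem:phi}
For every predictor $X$,
\[
\sigma^2\,w(X,Y)=\int_\R\big[\E\,\Phi(\mathbb P(Y\le y|X))-\Phi(F_\nu(y))\big]\,dy .
\]
\end{lemma}

\begin{proof}
Let $\alpha$ have a finite second moment. Writing $F_\alpha^{-1}(u)=\int(\mathbf 1_{u>F_\alpha(y)}-\mathbf 1_{y<0})\,dy$ and using Fubini's theorem, we find
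\[
\int_0^1F_\alpha^{-1}F_\nu^{-1}\,du=-\int\Phi(F_\alpha(y))\,dy .
\]
The monotone coupling is optimal, so $\E\,\W(\pi_X,\nu)^2=2\sigma^2+2\int\E\,\Phi(F_{\pi_X}(y))\,dy$. The case $\alpha=\nu$ shows that $\sigma^2=-\int\Phi(F_\nu(y))\,dy$.
\end{proof}

We use the fact that $\nu$ is log-concave if and only if $F_\nu^{-1}$ has a positive derivative $q$ on $(0,1)$ such that $1/q$ is concave \cite[Proposition A.1]{Bobkov}.

\begin{proof}[Proof of Theorem \ref{thm:line}, (i) implies (ii)]
As in \cite{LO}, the functional
\[
\mathcal J(\eta)=\E\,\Phi(\eta(X_2))-\Phi(\E\,\eta(X_2))
\]
is convex on $[0,1]$-valued functions. Indeed, for $\eta$ bounded away from $0$ and $1$, its second derivative in a bounded direction $h$ is $\E[q(\eta)h^2]-q(\E\eta)(\E h)^2$. This is nonnegative, because
\[
(\E h)^2\le\E[q(\eta)h^2]\;\E[1/q(\eta)]\le\E[q(\eta)h^2]/q(\E\eta).
\]
Convexity extends to all $\eta$ by continuity. For $\xi=\mathbb P(Y\le y|X_1,X_2)$, Jensen's inequality in $X_1$ now gives
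\[
\E\,\Phi(\xi)-\E\,\Phi(\E[\xi|X_1])\ge\E\,\Phi(\E[\xi|X_2])-\Phi(\E\xi).
\]
Integrate in $y$ and apply Lemma \ref{lem:phi}.
\end{proof}

The converse assumes no regularity of $\nu$ and is proved in the appendix.

\section{Outlook}\label{sec:out}

We have not determined the best constant in Corollary \ref{cor:super}. Example \ref{ex:plane} shows only that it exceeds one. It would also be useful to characterise the laws $\nu$ for which some finite constant exists, and to find a counterpart of Theorem \ref{thm:main} for other transport costs. On the statistical side, one could try to combine \eqref{eq:mainX} with variational lower bounds for mutual information to certify the size of $w$ in high dimension.

\appendix
\section{Remaining proofs}

\begin{proof}[Proof of Lemma \ref{lem:SE}]
Let $f_s(x)=\frac{d\alpha_s}{d\nu_s}(x)=\int f\,d\nu^{s,x}$ and $D(s)=H(\alpha_s|\nu_s)$. Note that $\nabla\log f_s(Z_s)=u_{1/s}/s$. Let $Z'$ be a Brownian motion started from $\nu$. For fixed $s$, let $(R_\rho)_{\rho\le s}$ have the law of $Z'$ reweighted by $f_s(Z'_s)$. Then $R_s\sim\alpha_s$, the conditional law of $R_0$ given $R_s$ is $\nu^{s,R_s}$, and $R$ is a Brownian bridge between its endpoints. In particular $R_0\sim\alpha K_s$.

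The density of $R_\rho$ with respect to $\nu_\rho$ is $h_{s,\rho}=f_s*\gamma_{s-\rho}$. It is bounded above and away from zero. Its derivatives grow at most polynomially, locally uniformly in $0<\rho<s$, which justifies the differentiations below. The drift of $R$ is $v_\rho=\nabla\log h_{s,\rho}(R_\rho)$. This is a martingale, because $\nabla h_{s,\rho}(Z'_\rho)$ is one before reweighting. Put $D(s,\rho)=H(\mathrm{Law}(R_\rho)|\nu_\rho)$. It\^o's formula and de Bruijn's identity give
\[
\partial_\rho D(s,\rho)=\tfrac12\E|v_\rho|^2,\qquad D'(s)=-\tfrac12\E|v_s|^2 .
\]
Consequently
\begin{equation}\label{eq:deficit}
H(\alpha K_s|\nu)=(sD(s))'+\delta(s),\qquad\delta(s):=\frac12\int_0^s\E|v_s-v_\rho|^2\,d\rho .
\end{equation}
We have $D(s)\le\min\{H(\alpha|\nu),\W(\alpha,\nu)^2/(2s)\}$. Thus $sD(s)=\frac s2\int_0^{1/s}\E|u_t|^2dt$, and this tends to $0$ as $s\to0$ and to $|u_0|^2/2$ as $s\to\infty$. Hence
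\begin{equation}\label{eq:Sdelta}
\cS(\alpha)=\tfrac12|u_0|^2+\int_0^\infty\delta(s)\,ds .
\end{equation}

\emph{Upper bound.} Let $t=1/s$ and $0<r<1$. The vector $R_0+(R_{rs}-R_0)/r$ equals $R_s$ plus independent Gaussian noise of variance $s/r-s$. Jointly with $R_s$ it thus has the law of $(Z_{s/r},Z_s)$. Since $v_{rs}$ is the best predictor of $v_s$ from $(R_\rho)_{\rho\le rs}$,
\begin{align*}
\E|v_s-v_{rs}|^2&\le t^2\,\E|u_t-u_{rt}|^2\\
&\le2t^2\,\E\Big[\langle N\rangle_t-\langle N\rangle_{rt}+\log\frac1r\int_{rt}^t\ip{A_\tau u_\tau}{u_\tau}\,d\tau\Big].
\end{align*}
Here we used $A_\tau\le\Id/\tau$. Fubini's theorem gives
\[
\int_0^\infty\delta\,ds\le\int_0^1\Big(\log\frac1r\;\E\langle N\rangle_\infty+\log^2\frac1r\;\cE\Big)dr=\E\langle N\rangle_\infty+2\cE .
\]
By \eqref{eq:Sdelta} and Lemma \ref{lem:N}, $\cS(\alpha)\le4\cE$.

\emph{Lower bound.} Let $L(s)=2D(s,s/2)-D(s)$. Since $D(s,\cdot)$ is convex,
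\begin{equation}\label{eq:L}
(sD(s))'\le L(s)\le H(\alpha K_s|\nu).
\end{equation}
Put $p(s)=\E\ip{P_s(R_s)v_s}{v_s}$ and $\varepsilon(s)=\E|v_s-v_{s/2}|^2$. Then $\cE=\int_0^\infty sp(s)\,ds$ and $s\varepsilon(s)\le4\delta(s)$.

To differentiate $D(s,\rho)$ in its first argument, freeze $g=\log h_{s,\rho}$, and set $g_r(x)=\E[g(Z'_\rho)|Z'_r=x]$ for $r>\rho$. Both $g_r(Z'_r)$ and $f_r(Z_r')$ are backward martingales, so
\[
\partial_1D(s,\rho)=\frac d{dr}\Big|_{r=s}\E[g_r(Z'_r)f_r(Z'_r)]=-\E\ip{v_s}{\nabla g_s(R_s)} .
\]
Take $\rho=s/2$. Then $g_s(x)=\int(g*\gamma_{s/4})(\frac{x+y}2)\,\nu^{s,x}(dy)$. Given $R_s$, let
\[
\bar g(y)=(g*\gamma_{s/4})\big(\tfrac{R_s+y}2\big)-\tfrac12\ip{v_s}y .
\]
Differentiating $g_s$ gives
\[
\nabla g_s(R_s)=\tfrac12\E[v_{s/2}|R_s]+\tfrac12P_s(R_s)v_s+\tfrac1s\Cov(R_0,\bar g(R_0)|R_s).
\]
Since $\nabla\bar g(R_0)=\frac12\E[v_{s/2}-v_s|R_0,R_s]$, the Poincar\'e inequality in \eqref{eq:PT} yields $\E\Var(\bar g(R_0)|R_s)\le s\varepsilon/4$. Also $\E\Var(\ip{v_s}{R_0}|R_s)=sp$. By Cauchy--Schwarz,
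\[
-2\partial_1D(s,s/2)\ge\E|v_{s/2}|^2+p-\sqrt{p\varepsilon}.
\]
Now $L'=2\partial_1D(s,s/2)+\frac12\E|v_{s/2}|^2+\frac12\E|v_s|^2$, and therefore
\[
-L'\ge p-\sqrt{p\varepsilon}-\varepsilon/2\ge p/2-\varepsilon .
\]
Multiply by $s$ and integrate by parts over $[s_0,s_1]$. With \eqref{eq:Sdelta} and \eqref{eq:L} we obtain
\[
\frac12\int_{s_0}^{s_1}sp\,ds\le5\,\cS(\alpha)+s_0H(\alpha|\nu)-s_1(sD)'(s_1).
\]
As $sD(s)$ converges at infinity, the last term tends to zero along some sequence $s_1\to\infty$. Letting $s_0\to0$ gives $\cE\le10\,\cS(\alpha)$.
\end{proof}

We turn to Lemma \ref{lem:lower}. The idea is to find a transport cost between $\alpha_s$ and $\nu_s$ whose decrease from $s$ to $7s$ pays for the fluctuations of $N$ at that noise level. Set $\lambda=22$ and
\[
c_s(x,x')=\beta_s(x,x')+\tfrac\lambda2|x-x'|^2,\qquad\Psi_s(x)=a_s(x)+\lambda x .
\]
Let $F(s)$ be the minimum of $\E c_s(Z,Z')$ over couplings of $Z\sim\alpha_s$ and $Z'\sim\nu_s$. Then
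\begin{equation}\label{eq:Fbound}
0\le F(s)\le12\,\W(\alpha,\nu)^2 .
\end{equation}
The expected cost depends on the coupling only through $-\E\ip Z{\Psi_s(Z')}$, and $\Psi_s$ is a smooth bi-Lipschitz diffeomorphism. Brenier maps between smooth positive densities on $\R^d$ are smooth diffeomorphisms \cite{CF}. The optimal coupling is therefore $Z=T(Z')$, where $T=\nabla\phi\circ\Psi_s$ and $\nabla^2\phi>0$.

We use the following consequences of the heat equation and the definitions. With $U_s=V_s-\frac s2|\nabla V_s|^2$,
\begin{gather}
(\partial_s+\tfrac12\Delta)\psi_s=-U_s+\tr P_s-\tfrac d2,\qquad\partial_sa_s=\tfrac12\Delta a_s-P_s\nabla V_s,\label{eq:heat}\\
U_s(x)-U_s(x')=\Gamma_s(x,x')/s+\ip{\nabla V_s(x')}{a_s(x)-a_s(x')}.\label{eq:U}
\end{gather}
By Lemma \ref{lem:gap}, $P_s$ is Lipschitz, so $\Delta a_s$ is bounded. We also integrate by parts against $\alpha_s$, $\nu_s$ and $\gamma_s$, all of which have finite Fisher information. A cutoff argument shows that this is valid for every square-integrable $C^1$ vector field whose divergence is nonnegative or integrable.

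\begin{lemma}\label{lem:F}
The function $F$ is locally absolutely continuous and nonincreasing. For almost every $s$, the optimal map satisfies $\E\|\nabla T(Z')\|<\infty$ and
\begin{equation}\label{eq:B}
\E\big|\tr\big(B(\nabla T(Z')-\Id)\big)\big|\le\tfrac1{16}\E\|B\|^2-10F'(s)
\end{equation}
for every random matrix $B$ with $\|B\|_{\rm op}\le1$.
\end{lemma}

\begin{proof}
Abbreviate $P=P_s(Z)$, $P'=P_s(Z')$, $Q=P'+\lambda\Id$ and $G=\nabla T(Z')$. Then $G=Q^{-1/2}SQ^{1/2}$ with $S$ symmetric and positive definite. In particular $\dv T\ge0$, and integration by parts gives $\E\|G\|<\infty$. Put $n=\tr(S+S^{-1}-2\Id)$.

For $\sigma>0$ and $k=\sigma+1/\sigma-2$ we have $|\sigma-1|\le\sqrt k+k$. Conjugation by $Q^{1/2}$ increases either matrix norm by a factor of at most $\sqrt2$. Working in an eigenbasis of $S$, we obtain for $\|B\|_{\rm op}\le1$
\begin{equation}\label{eq:Bpt}
|\tr(B(G-\Id))|\le\sqrt2\,(\|B\|\sqrt n+n)\le\tfrac1{16}\|B\|^2+10n .
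\end{equation}
It remains to prove absolute continuity and $-F'(s)\ge\E n$.

The curves $\alpha_s$ and $(\Psi_s)_\#\nu_s$ solve continuity equations with the smooth, square-integrable velocities
\[
-\tfrac12\nabla\log\alpha_s\qquad\text{and}\qquad\tfrac12\big(\Delta a_s-P_s\nabla V_s+\lambda\nabla V_s\big)\circ\Psi_s^{-1}.
\]
By \cite[Theorem 23.9]{Villani}, the squared Wasserstein distance between such curves is locally absolutely continuous. Almost everywhere, its derivative is obtained by moving both ends of the optimal coupling along these velocities. After integration by parts, this says that the optimal value of $\E\ip Z{\Psi_s(Z')}$ has derivative
\[
\tfrac12\E\tr(QG^{-1})+\tfrac12\E\tr((\lambda\Id-P')G).
\]
The remaining terms of $F$ are
\[
\E[\psi_s(Z)-\psi_s(Z')]+\tfrac\lambda2\E[|Z|^2-|Z'|^2]+\E\ip{Z'}{\Psi_s(Z')} .
\]
The second is constant. The third has derivative $\lambda d$, since $\E\ip{Z'}{a_s(Z')}=\int|y|^2d\nu$. By \eqref{eq:heat}, \eqref{eq:U} and integration by parts, the derivative of the first is
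\[
-\E[U_s(Z)-U_s(Z')-\tr(P-P')]=-\E[\Gamma_s(Z,Z')/s+\tr(P(G-\Id))].
\]
Collecting terms,
\[
-F'(s)=\E\Big[\frac{\Gamma_s(Z,Z')}s+\tr\big((P-P')(G-\Id)\big)+\tfrac12\tr\big(Q(G+G^{-1}-2\Id)\big)\Big].
\]
The last term is at least $11n$. By \eqref{eq:Bpt} and Lemma \ref{lem:gap}, the middle term is at least $-\Gamma_s/(2s)-10n$. Thus $-F'(s)\ge\E n$.
\end{proof}

Define $\Omega(s)=F(s)-F(7s)-60sF'(s)$. By \eqref{eq:Fbound},
\begin{equation}\label{eq:Omega}
\int_0^\infty\Omega(s)\,\frac{ds}s\le C\,\W(\alpha,\nu)^2 .
\end{equation}
Fix $s$ for which \eqref{eq:B} holds. Let $(Z_s,Z'_s)$ be the optimal coupling and put $z=Z_s-Z'_s$. For $\rho\ge s$, continue both processes with the same independent Brownian increments, so that $Z_\rho=Z'_\rho+z$. Let $O$ be the sum of $z$ and an independent vector with law $\gamma_s$. Set
\[
\iota=\max\{I(z;O|Z_{6s}),\,I(z;O|Z'_{6s})\}.
\]

\begin{lemma}\label{lem:sync}
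We have
\[
\int_s^{7s}\E\,\Gamma_\rho(Z_\rho,Z'_\rho)\,\frac{d\rho}{2\rho}+\lambda s\iota\le\Omega(s).
\]
\end{lemma}

\begin{proof}
We first estimate the cost $\bar F(\rho)=\E c_\rho(Z_\rho,Z'_\rho)$ of this coupling. Let
\[
g(x,z)=a_\rho(x+z)-a_\rho(x)-P_\rho(x)z .
\]
By \eqref{eq:heat} and \eqref{eq:U},
\[
-\bar F'(\rho)=\E\,\Gamma_\rho(Z_\rho,Z'_\rho)/\rho+\E\big[\ip{\nabla V_\rho(Z'_\rho)}{g(Z'_\rho,z)}-\dv_xg(Z'_\rho,z)\big].
\]
The time reversal $Z'_{\rho-\tau}$ solves $dx=-\nabla V_{\rho-\tau}(x)\,d\tau+d\omega$, where $\omega$ is a Brownian motion independent of $Z'_\rho$. Since each $V_{\rho-\tau}$ is convex with bounded Hessian, the flow from $Z'_\rho$ to $Z'_s$ is $C^1$, and its Jacobian $J$ satisfies $\|J\|_{\rm op}\le1$. For fixed $\omega$, the vector $z$ is thus a function of $Z'_\rho$ with derivative $(\nabla T(Z'_s)-\Id)J$. Integrating by parts in $Z'_\rho$, the last expectation becomes
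\[
\E\tr\big((P_\rho(Z_\rho)-P_\rho(Z'_\rho))(\nabla T(Z'_s)-\Id)J\big).
\]
Apply \eqref{eq:B} with $B=J(P_\rho(Z_\rho)-P_\rho(Z'_\rho))$, use Lemma \ref{lem:gap}, and integrate in $\rho$. This gives
\begin{equation}\label{eq:Fbar}
\bar F(7s)+\int_s^{7s}\E\,\Gamma_\rho(Z_\rho,Z'_\rho)\,\frac{d\rho}{2\rho}\le F(s)-60sF'(s).
\end{equation}

We next improve the coupling of the last increment. Let $\kappa$ be a law with finite second moment, and let $I_\kappa$ be the mutual information between a sample of $\kappa$ and its observation in noise $\gamma_s$. Write $\xi\mapsto\xi+\zeta(\xi)$ for the Brenier map from $\gamma_s$ to $\kappa*\gamma_s$. The density of $\kappa*\gamma_s$ with respect to $\gamma_s$ is log-convex. Caffarelli's theorem \cite{Caff,FGP} states that the Brenier map from such a measure to $\gamma_s$ is $1$-Lipschitz. Hence $\nabla\zeta\ge0$. For $\xi\sim\gamma_s$, Talagrand's inequality gives
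\[
\E|\zeta|^2\le2sH(\kappa*\gamma_s|\gamma_s)=\int|y|^2d\kappa-2sI_\kappa .
\]
Comparing second moments, $\E|\zeta|^2+2\E\ip\xi\zeta=\int|y|^2d\kappa$. Therefore
\begin{equation}\label{eq:gain}
s\,\E\tr\nabla\zeta=\E\ip\xi\zeta\ge sI_\kappa .
\end{equation}

Write $\Psi=\Psi_{7s}$. Given $Z_{6s}=x$, let $\kappa$ be the conditional law of $-z$. Replace $(Z_{7s},Z'_{7s})$ by $(x+\xi,x+\xi+\zeta)$, which has the same conditional marginals. By Gaussian integration by parts in both couplings, the conditional cost decreases by
\[
s\,\E\tr\big(\nabla\Psi(x+\xi+\zeta)\nabla\zeta\big).
\]
Alternatively, given $Z'_{6s}=x$, let $\kappa$ be the conditional law of $z$ and use $(x+\xi+\zeta,x+\xi)$. By the Gaussian covariance formula, with $\xi'$ an independent copy of $\xi$, the decrease is
\[
\E\ip{\zeta-\E\zeta}{\Psi(x+\xi)}=s\int_0^1\E\tr\big(\nabla\zeta(\xi)\,\nabla\Psi(x+r\xi+\sqrt{1-r^2}\,\xi')\big)\,dr .
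\]
Since $\nabla\Psi\ge\lambda\Id$, \eqref{eq:gain} shows that each decrease is at least $\lambda sI_\kappa$. Averaging over $x$, we get $F(7s)\le\bar F(7s)-\lambda s\iota$. Together with \eqref{eq:Fbar} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
We keep the coupling of Lemma \ref{lem:sync} and show that
\begin{equation}\label{eq:window}
\E\big[\langle N\rangle_{1/(3s)}-\langle N\rangle_{1/(4s)}\big]\le C\,\Omega(s).
\end{equation}
The processes $\theta,M,b,A,u,N$ up to time $1/s$ are constructed from $(Z_\rho)_{\rho\ge s}$ as in Section \ref{sec:formula}.

Let $\mathcal C=(Z'_{6s},O)$ and $\bar z=\E[z|\mathcal C]$. Mutual information in a Gaussian channel is half the integral of the minimum mean-square error over the signal-to-noise ratio \cite{GSV}. As this error is nonincreasing,
\begin{equation}\label{eq:zbar}
\E|z-\bar z|^2\le2s\iota .
\end{equation}
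We compare the joint law of $\mathcal C$ and $(Z_\rho)_{2s\le\rho\le5s}$ with two reference laws.

Under the first, $\mathcal C$ keeps its law. Given $\mathcal C$, the path $Z-\bar z$ has the conditional law of $Z'$ given $Z'_{6s}$. The relative entropy with respect to this law is at most $3\iota$. To see this, let $\chi$ be the piecewise linear function which vanishes at $s$ and $6s$ and equals one on $[2s,5s]$. The path $Z'+\chi\cdot(z-\bar z)$ agrees with $Z-\bar z$ on $[2s,5s]$. In the chain rule, its initial point contributes $I(Z'_s;O|Z'_{6s})\le\iota$. Given $Z'_s$ and $\mathcal C$, it is a Brownian bridge with a deterministic shift. By the Cameron--Martin formula and \eqref{eq:zbar}, this shift contributes $\E|z-\bar z|^2/s\le2\iota$.

Under the second, $(\mathcal C,Z_{5s})$ and the path keep their laws, but $\mathcal C$ is conditionally independent of the path given $Z_{5s}$. Under the true law, given $Z_{5s}$, knowing $\mathcal C$ amounts to knowing $O$ and $Z_{5s}-Z'_{6s}$. These are two observations of $z$ in independent noises of law $\gamma_s$, both independent of $z$ and the path. The relative entropy is therefore at most
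\[
2I(z;O|Z_{5s})\le2I(z;O|Z_{6s})\le2\iota .
\]

On $\mathcal T=[1/(5s),1/(2s)]$ consider the filtration generated by $\mathcal C$ and $\theta|_{\mathcal T}$. Put
\[
\tilde b_t=\nabla\Lambda_t(\theta_t-t\bar z),\qquad\tilde A_t=\nabla^2\Lambda_t(\theta_t-t\bar z).
\]
The drift of $\theta$ is $\bar z+\tilde b$ under the first reference law and $M$ under the second. By Girsanov's theorem under finite entropy \cite{Leonard}, a change of law with relative entropy $h$ adds a drift $e$ with $\E\int|e|^2\le2h$. By uniqueness of the semimartingale decomposition, under the true law
\[
d\theta=(\bar z+\tilde b+e^1)\,dt+d\tilde W=(M+e^2)\,dt+d\tilde W,
\]
where $\tilde W$ is a Brownian motion and
\begin{equation}\label{eq:e}
\E\int_{\mathcal T}(|e^1|^2+|e^2|^2)\,dt\le10\iota .
\end{equation}
Thus $e:=M-\bar z-\tilde b$ equals $e^1-e^2$ almost everywhere. Apply \eqref{eq:ito} to $\theta_t$ and to $\theta_t-t\bar z$. For $t'<t$ in $\mathcal T$ this gives
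\[
N_t-N_{t'}=e_t-e_{t'}+\int_{t'}^t(\tilde Ae^1-Ae^2)\,dr+\int_{t'}^t(\tilde A-A)\,d\tilde W .
\]
By \eqref{eq:e} we can choose deterministic $t'\le1/(4s)$ and $t\ge1/(3s)$ in $\mathcal T$ with $\E|e_t|^2+\E|e_{t'}|^2\le Cs\iota$. Since $A,\tilde A\le5s\,\Id$ on $\mathcal T$, the first integral also has second moment at most $Cs\iota$. By Lemma \ref{lem:gap}, the second moment of the stochastic integral is at most
\[
\int_{2s}^{5s}\E\|P_\rho(Z_\rho-\bar z)-P_\rho(Z_\rho)\|^2\,d\rho\le C\int_{2s}^{5s}\E\big[\Gamma_\rho(Z_\rho,Z'_\rho)+|z-\bar z|^2\big]\frac{d\rho}\rho .
\]
Now \eqref{eq:zbar} and Lemma \ref{lem:sync} prove \eqref{eq:window}.

Integrating \eqref{eq:window} against $ds/s$ and using \eqref{eq:Omega}, we obtain
\[
\log(4/3)\,\E\langle N\rangle_\infty\le C\,\W(\alpha,\nu)^2 .
\]
Finally, $u_0$ is the difference of the means of $\alpha$ and $\nu$, so $|u_0|\le\W(\alpha,\nu)$. The claim follows from Lemma \ref{lem:N}.
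\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}, (ii) implies (i)]
The distributional derivative $q=\Phi''$ is a nonzero Radon measure on $(0,1)$. It is the image under $F_\nu$ of Lebesgue measure on $\{0<F_\nu<1\}$. Write
\[
\Theta(u,t)=\Phi(u+t)+\Phi(u-t)-2\Phi(u)=\int(|t|-|v-u|)_+\,q(dv).
\]
Fix $0<b<1/2$, $k\in\R$ and $h\in C_c^\infty((b,1-b))$. Let $X_1,X_2$ be independent uniform signs. For small $\varepsilon>0$, let $U$ have the conditional distribution function
\[
u\mapsto u+X_2\min(u,b,1-u)+\varepsilon X_1(1+kX_2)h(u)
\]
on $[0,1]$. Then $U$ is uniform, so $Y=F_\nu^{-1}(U)$ has law $\nu$. By Lemma \ref{lem:phi}, (ii) reads
\begin{equation}\label{eq:test}
2\int\Theta(u,\varepsilon h(u))\,q(du)\le\sum_\pm\int\Theta\big(u\pm b,\varepsilon(1\pm k)h(u)\big)\,q(du),
\end{equation}
where the integrals are over the support of $h$.

We first show that $q$ has a density in $L^2_{\rm loc}$. Let $J\subset(0,1)$ be a compact interval. Choose $b_0>0$ and $h$ supported in $(3b_0,1-3b_0)$, with $0\le h\le1$ and $h=1$ on $J$. Take $k=0$ and average \eqref{eq:test} over $b\in[b_0,2b_0]$. By Fubini's theorem the right side is then $O(\varepsilon^2)$. Hence
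\[
\int\big(q|_J*\mathbf 1_{[0,\varepsilon]}\big)^2du=\int_J\int_J(\varepsilon-|u-v|)_+\,q(du)\,q(dv)=O(\varepsilon^2).
\]
These mollifications of $q|_J$, once divided by $\varepsilon$, are bounded in $L^2$. So $q|_J\in L^2$.

Now $\Theta(u,t)/t^2\to q(u)$ almost everywhere as $t\to0$. This ratio is locally dominated by a maximal function, which lies in $L^2$. Divide \eqref{eq:test} by $\varepsilon^2$ and let $\varepsilon\to0$. Since $h$ is arbitrary,
\[
2q(u)\le(1+k)^2q(u+b)+(1-k)^2q(u-b)
\]
for almost every $u\in(b,1-b)$ with $q(u)>0$. The inequality is trivial where $q(u)=0$. It is preserved by mollifying $q$ at scale $\delta$ and adding $\delta$. Call the resulting positive smooth function $q_\delta$. Minimising over $k$ gives
\[
\frac1{q_\delta(u)}\ge\frac12\Big(\frac1{q_\delta(u+b)}+\frac1{q_\delta(u-b)}\Big),
\]
so $1/q_\delta$ is concave on $(\delta,1-\delta)$. As $\delta\to0$, $q_\delta\to q$ almost everywhere. Since $q$ is not almost everywhere zero, the positive concave functions $1/q_\delta$ are locally uniformly bounded. Hence $1/q$ has a finite concave version, which is positive because $q<\infty$ almost everywhere. By the criterion recalled in Section \ref{sec:line}, $\nu$ is log-concave.
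\end{proof}

\end{document}
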